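# The Uniform Effect of K-means on Log-Concave Data: Sharp Bounds and the Range of Validation Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**—In experiments, K-means returns clusters of similar sizes even when the true classes are very unequal. This *uniform effect* has been used to judge information-theoretic validation measures. We determine its strength for log-concave distributions. Consider a solution with $k$ clusters that cannot be improved by relocating one center, for example an optimal one. In every dimension, each of its clusters has mass at most $C(\ln k)/k$, where $C$ is an absolute constant. For Gaussian distributions with arbitrary covariance the bound is $C/k$. These bounds extend to samples of polynomial size, and also to densities within a constant factor of such distributions. The logarithm cannot be removed: for large $k$ there is a log-concave distribution on which every optimal solution puts 99 percent of the mass into $O(k/\ln k)$ clusters. Hence the worst-case coefficient of variation of the cluster sizes is $\Theta(\sqrt{\ln k})$. Finally, for these solutions and $k$ classes with prescribed sizes of entropy $H$, the smallest and largest possible Shannon distances are $\ln k-H$ and $\ln k+H$. The additive error is $O(1)$ for Gaussians and at most $\ln\ln k+O(1)$ for log-concave distributions.

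**Index Terms**—Clustering validation, K-means clustering, uniform effect, log-concave distributions, entropy.

## 1 Introduction

External validation compares the output of a clustering algorithm with the partition given by class labels. Luo, Xiong, Zhan, Wu, and Shi [13] built a family of distances for this task from conditional entropies, including the Shannon distance or variation of information [14], and normalized each distance by its range. Their aim was to compare one algorithm across data sets, and so to learn which characteristics of the data govern its performance. The algorithm was K-means. They judged the distances by their agreement with DCV, the drop in the coefficient of variation (CV) from the class sizes to the cluster sizes.

This criterion comes from the *uniform effect* reported by Xiong, Wu, and Chen [17]: K-means produces clusters of comparable sizes, with a CV that usually lies between 0.3 and 1.0. Tables 4 and 5 of [13] show how little the effect depends on the data. Over 14 data sets, the dimension runs from 7 to 126,373 and the CV of the class sizes from 0.04 to 1.5. The CV of the cluster sizes stays between 0.33 and 0.63.

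However, we know of no general theorem with this independence of the dimension. The clustering literature explains the effect through decompositions of the objective and through experiments [16], [17], [18]. Quantization theory describes the clusters when the distribution is fixed and $k\to\infty$ [5], [6], [8]. The closest result is due to Graf, Luschgy, and Pagès [7]. For a large class of densities, they show that optimal clusters meeting a fixed compact set in the interior of the support have mass of order $1/k$. Their constants depend on the dimension, the density, and the compact set, so they do not allow a comparison of different data sets.

Some assumption is necessary, because K-means reproduces classes of any sizes if they are far enough apart. We use log-concavity, a standard nonparametric model for data without gaps, and we also allow bounded perturbations of the density, which may have many modes. Table 1 summarizes the results. The upper bounds hold for every $k\ge2$, every dimension, and every covariance matrix. Thus the bounded CV seen in experiments is a theorem for Gaussian data. For general log-concave data it fails, and the exact order of the failure is $\sqrt{\ln k}$.

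**TABLE 1.** Worst-Case Imbalance of Optimal K-means Solutions over All Dimensions

| Distributions | $k\times$ largest mass | CV of the masses | $\ln k$ minus entropy |
|---|---|---|---|
| Gaussian; uniform on an ellipsoid or a parallelepiped | $O(1)$ | $O(1)$ | $O(1)$ |
| All log-concave | $\Theta(\ln k)$ | $\Theta(\sqrt{\ln k})$ | $(1+o(1))\ln\ln k$ |

The proof starts by comparing the gain from adding a center with the loss from removing one. This comparison is classical, both in quantization theory [7], [8] and in local search [4], [10]. We add two steps. First, Prékopa's theorem turns a large removal loss into a bound on the number of nearby clusters in which the dimension does not appear. Second, the slicing theorem of Klartag and Lehec [11] shows that one large cluster leaves too little room for many small clusters that obey this bound.

**Overview.** Section 2 gives the definitions, and Section 3 collects the facts about log-concavity that we use. Section 4 derives geometric consequences of stability. Section 5 proves the upper bound on cluster sizes, and Section 6 shows that it is sharp. Section 7 applies it to the range of the distances of [13]. Section 8 concludes.

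## 2 Basic Concepts

The data lie in $\mathbb R^n$ with the Euclidean norm $|\cdot|$, and $k\ge2$ is the number of clusters. Logarithms are natural, $x_+=\max(x,0)$, and $\|\xi\|_q=(E|\xi|^q)^{1/q}$. The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated.

**K-means solutions.** A *solution* consists of $k$ distinct centers $a_1,\dots,a_k$. Its *cost* under a distribution $\mu$ is $\int\min_j|x-a_j|^2\,d\mu$. Its *clusters* are the Voronoi cells
$$V_j=\{x:|x-a_j|\le|x-a_l|\text{ for all }l\}.$$
They are convex and overlap only in sets of volume zero.

**Definition 1.** *A solution is $\varepsilon$-stable for $\mu$ if replacing any one center by any point of $\mathbb R^n$ lowers the cost by at most $\varepsilon$. It is stable if it is $0$-stable.*

For a density with finite second moments, optimal solutions exist [6], and they are stable.

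**Measures of imbalance.** Let the partition $\pi$ have masses $p_1,\dots,p_k$. Its Shannon entropy is $\mathcal H(\pi)=-\sum_jp_j\ln p_j$. Its coefficient of variation, as defined in [13], satisfies $CV^2=\frac{k}{k-1}(k\sum_jp_j^2-1)$. If every $p_j\le M/k$, then
$$CV\le\sqrt{2M},\qquad \ln k-\ln M\le\mathcal H(\pi)\le\ln k. \tag{1}$$

**Data distributions.** A distribution $\nu$ is *log-concave* if it has a density whose logarithm is concave, with the value $-\infty$ allowed. For $\alpha\ge1$, a distribution $\mu$ is *$\alpha$-close* to $\nu$ if $\nu/\alpha\le\mu\le\alpha\nu$.

**Definition 2.** *Let $X\sim\nu$ and $\xi_v=\langle v,X-EX\rangle$. The tail constant of $\nu$ is*
$$\beta_k(\nu)=\sup_{v\ne0}\ \sup_{2\le q\le2+\ln k}\ \frac{2\|\xi_v\|_q^2}{q\,\|\xi_v\|_2^2}.$$

The tail constant is at least 1 and is invariant under invertible affine maps. It is at most 2 for Gaussians. It is bounded by an absolute constant for the uniform distributions on balls and cubes, whose linear functionals are sub-Gaussian.

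## 3 Properties of Log-Concave Distributions

We use three published facts and one immediate consequence of them.

**Fact I** (Prékopa [15]). Integrating out some variables of a log-concave function gives a log-concave function. In particular, projections of a log-concave distribution are log-concave. So are its conditionings on convex sets of positive mass.

**Fact II** ([12, Lemmas 5.4 and 5.5], [2, Section 2.4]). If $\xi$ is a real log-concave variable with mean 0 and variance $s^2$, then $P(\xi\ge0)\ge1/e$ and its density is at most $1/s$. If $X$ is log-concave and $\phi$ is a seminorm, then $\|\phi(X)\|_q\le C(q/q')\|\phi(X)\|_{q'}$ for $q\ge q'\ge1$.

The last inequality gives, for every log-concave $\nu$,
$$\beta_k(\nu)\le C\ln k. \tag{2}$$

**Fact III** (the slicing theorem [11], which builds on [9]; see [1] for this form). A log-concave density on $\mathbb R^r$ with covariance matrix $S$ is at most $C^r/\sqrt{\det S}$.

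We combine Fact III with the bound $(2\pi e)^{r/2}$ for the volume of a ball of radius $\sqrt r$ in $\mathbb R^r$.

**Fact IV.** Let $\nu$ be log-concave, $x\ge0$, and $1\le q\le C'\ln k$. If $P(\xi_v\ge x)\ge e^{-q}$, then $x^2\le C\beta_k(\nu)\,q\,\|\xi_v\|_2^2$, where $C$ depends only on $C'$.

Indeed, Markov's inequality gives $x\le e\|\xi_v\|_{q+1}$. If $q+1\le2+\ln k$, apply Definition 2. Otherwise, first use Fact II to pass to the moment of order $2+\ln k$.

## 4 From Stability to Separation of Clusters

In Sections 4 and 5.1, $\nu$ is log-concave, $\Lambda$ is the largest eigenvalue of its covariance matrix, and $\mu$ is $\alpha$-close to $\nu$. We fix a solution that is $\varepsilon$-stable for $\mu$ with
$$\varepsilon\le\frac{\Lambda}{1536\,\alpha k^3}. \tag{3}$$
Constants may depend on $\alpha$. We write $\beta=\beta_k(\nu)$ and $\kappa=2\alpha^2$, and we translate so that $X\sim\nu$ has mean zero.

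### 4.1 Adding and Removing a Center

Let $p_j=\nu(V_j)$ and $p=\max_jp_j\ge1/k$. When $p_j>0$, let $b_j$ be the mean of $X$ given $V_j$, and let $\lambda_j$ be the largest eigenvalue of its conditional covariance matrix. Define the *gain* and the *removal loss* by
$$G_j=\sup_{a}\int_{V_j}\big(|x-a_j|^2-|x-a|^2\big)_+\,d\nu,\qquad R_j=\int_{V_j}\Big(\min_{l\ne j}|x-a_l|^2-|x-a_j|^2\Big)d\nu .$$
Let $G=\max_jG_j$, attained at the index $i_0$.

**Lemma 1.** *If $p_j>0$, then $G_j\ge p_j|b_j-a_j|^2$ and $G_j\ge p_j\lambda_j/64\ge p_j^3\Lambda/768$.*

**Proof.** For the first bound, take $a=b_j$ and drop the positive part.

For the second, condition on $V_j$. Let $v$ be a unit eigenvector for $\lambda_j$ with $\langle v,b_j-a_j\rangle\ge0$, and let $\xi=\langle v,X-b_j\rangle$. Its density is at most $\lambda_j^{-1/2}$ by Facts I and II. Hence $E|\xi|\ge\sqrt{\lambda_j}/4$, and $h=E\xi_+\ge\sqrt{\lambda_j}/8$. For $a=a_j+hv$, the integrand in $G_j$ is at least $2h\xi_+-h^2$, which has mean $h^2\ge\lambda_j/64$.

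Finally, the projection of $X$ on a direction of variance $\Lambda$ has density at most $\Lambda^{-1/2}$. Given $V_j$, its density is therefore at most $1/(p_j\sqrt\Lambda)$. A density bounded by $B$ has variance at least $1/(12B^2)$, so $\lambda_j\ge p_j^2\Lambda/12$. □

**Lemma 2.** *$R_j\ge G/\kappa$ for all $j\ne i_0$. In particular, all $p_j$ are positive.*

**Proof.** Replace $a_j$ by a point $a$. Serve the points of $V_j$ by their nearest remaining old centers, and serve the points of $V_{i_0}$ by the better of $a_{i_0}$ and $a$. The integrands in $G_{i_0}$ and $R_j$ are nonnegative, so passing between $\mu$ and $\nu$ changes each integral by a factor of at most $\alpha$. Stability, with the supremum taken over $a$, gives $G/\alpha\le\alpha R_j+\varepsilon$. By Lemma 1, $G\ge\Lambda/(768k^3)$. Thus (3) gives $\varepsilon\le G/(2\alpha)$. □

Rescaling the space changes neither the masses, nor $\beta$, nor the validity of (3). From now on we rescale so that $G=p$. Lemmas 1 and 2 then give
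$$\lambda_j\le\frac{64p}{p_j},\qquad|b_j-a_j|^2\le\frac p{p_j},\qquad\Lambda\le768k^2,\qquad R_j\ge\frac p\kappa\quad(j\ne i_0). \tag{4}$$

**Lemma 3.** *$p_j\ge ck^{-6}$ for all $j\ne i_0$.*

**Proof.** Let $V_1$ be a largest cluster. We may assume $j\ne1$. Hölder's inequality, Fact II, and (4) give $|b_l|\le Cp_l^{-1/4}\sqrt\Lambda\le Ckp_l^{-1/4}$ for every $l$. Also, $|a_1-b_1|\le1$. Serving $V_j$ by $a_1$ shows that
$$\frac1{\kappa k}\le R_j\le p_j|b_j-a_1|^2\le Ck^2\sqrt{p_j}.\qquad\square$$

### 4.2 A Dimension-Free Separation Bound

The next lemma says that a cluster much smaller than the largest one has little mass in nearby clusters.

**Lemma 4.** *For $j\ne i_0$ and $\rho\ge0$,*
$$\sum_{l:\,|b_l-b_j|\le\rho}p_l\ \le\ 2p_j\exp\Big(4\kappa+4\kappa\rho^2\,\frac{p_j}{p}\Big).$$

**Proof.** The function $\gamma(x)=\max_{l\ne j}(|x-a_j|^2-|x-a_l|^2)$ is a maximum of affine functions, so it is convex. By Fact I, $F(s)=\nu(\gamma\le s)$ is log-concave. Moreover,
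$$F(0)=p_j,\qquad\int_{-\infty}^0F(s)\,ds=R_j>0.$$
Thus $\ln F$ is finite near 0, and it has a supporting line there with some slope $\tau\ge0$. This means that $F(s)\le p_je^{\tau s}$ for all $s$. Integrating over $s<0$ gives $\tau\le p_j/R_j\le\kappa p_j/p$. Hence
$$F(s)\le p_j\exp(\kappa sp_j/p)\qquad(s\ge0). \tag{5}$$

Let $l\ne j$ and $|b_l-b_j|\le\rho$. On $V_l$ we have $\gamma(x)=|x-a_j|^2-|x-a_l|^2\ge0$. By (4), the mean of $\gamma$ on $V_l$ is at most
$$|b_l-a_j|^2\le2\rho^2+2p/p_j=:s_0 .$$
By Markov's inequality, at least half of the mass of $V_l$ lies in $\{\gamma\le2s_0\}$. So does all of $V_j$. The sum in the lemma is therefore at most $2F(2s_0)$, and (5) completes the proof. □

## 5 The Upper Bound on Cluster Sizes

### 5.1 Counting the Small Clusters

We first need a tail bound that also accounts for the location of other coordinates. It follows from the usual midpoint argument for log-concave functions.

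**Lemma 5.** *Let $(Y,\xi)\in\mathbb R^m\times\mathbb R$ be log-concave with $E\xi=0$, and let $g$ be the density of $Y$. For every Borel set $D$ and every $x\ge0$,*
$$P(Y\in D,\ \xi\ge x)\le e^2\,4^m\,\mathrm{vol}(D)\,\|g\|_\infty\,P(\xi\ge x/2)^2 .$$
*For $m=0$, the condition on $Y$ is omitted and $\mathrm{vol}(D)\|g\|_\infty$ is read as 1.*

**Proof.** Let $f$ be the joint density. By Fact I, $\Psi(y,x)=\int_x^\infty f(y,s)\,ds$ is log-concave. Since $\Psi\le\|g\|_\infty$,
$$\Psi\Big(\frac{y_0+y}2,\frac x2\Big)\ge\sqrt{\Psi(y_0,x)\Psi(y,0)}\ge\sqrt{\frac{\Psi(y_0,x)}{\|g\|_\infty}}\ \Psi(y,0).$$
Integration over $y$ and Fact II give $2^mP(\xi\ge x/2)\ge e^{-1}\sqrt{\Psi(y_0,x)/\|g\|_\infty}$. Square this inequality and integrate over $y_0\in D$. □

The following count is the core of the argument.

**Lemma 6.** *There are constants $t_0$ and $C_0$, depending only on $\alpha$, such that for every $t\ge t_0$ the set*
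$$J=\Big\{j\ne i_0:\ \frac{p}{2\beta t}<p_j\le\frac p{\beta t}\Big\}$$
*has at most $C_0+\beta t^{-1/4}/p$ elements.*

**Proof.** Assume that $|J|>\beta t^{-1/4}/p$. We show that $|J|\le C_0$. The assumption implies
$$|J|\,\min_{j\in J}p_j\ge t^{-5/4}/2. \tag{6}$$
The constants $C$ below do not depend on $t$, and $t_0$ is chosen large in terms of them.

Put $T=t^{3/4}$. Use coordinates in which the covariance matrix of $\nu$ is diagonal, with entries $s_1^2\ge\dots\ge s_n^2$. Let $r$ be the number of entries greater than $T$, and let $m\le r$ be the number greater than $\beta T$. Write $b_j=(y_j,w_j,z_j)$, where the three blocks have $m$, $r-m$, and $n-r$ coordinates. Let $Y$ be the first block of $X$. Set
$$Q=\prod_{i\le m}\frac{s_i}{\sqrt{\beta T}},$$
where an empty product equals 1.

*Step 1: The largest cluster bounds $Q$.* Suppose $r\ge1$. By (4), the conditional covariance of a largest cluster has eigenvalues at most 64. By Markov's inequality, the first $r$ coordinates of $X$ lie in some fixed ball of radius $\sqrt{128r}$ with probability at least $p/2$. Fact III gives $p/2\le C^r/\prod_{i\le r}s_i$. Therefore
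$$Q\le\prod_{i\le r}\frac{s_i}{\sqrt T}\le\frac2p\Big(\frac C{\sqrt T}\Big)^r. \tag{7}$$

*Step 2: Many centroids are close in the first $r$ coordinates.* Consider the seminorm $\phi(x)=(\sum_{i\le r}x_i^2/s_i^2)^{1/2}$, and let $q=2\ln t$. Jensen's inequality and Fact II give
$$\sum_jp_j\phi(b_j)^q\le E\phi(X)^q\le(Cq\sqrt r)^q .$$
Thus, for $h=C\ln t$ with a suitable $C$, the clusters with $\phi(b_j)>h\sqrt r$ have total mass at most $t^{-2}$. By (6), at least half of the indices in $J$ satisfy $\phi(b_j)\le h\sqrt r$.

Put $\rho_0=h\sqrt{r\beta T}$. For these indices, $|w_j|\le\rho_0$, and $y_j$ lies in the ellipsoid $\mathcal E$ with semiaxes $h\sqrt r\,s_i\ge\rho_0$, $i\le m$. This ellipsoid is covered by at most $3^mQ$ balls of radius $\rho_0$. For $m=0$ this is trivial. Otherwise, take a maximal $\rho_0$-separated subset of $\mathcal E$. The open balls of radius $\rho_0/2$ around its points are disjoint and lie in $\frac32\mathcal E$, so comparing volumes gives the count.

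Hence there is a nonempty $J'\subseteq J$ such that, with $u=\ln|J'|$,
$$e^u\ge\frac{|J|}{2\cdot3^mQ},\qquad|y_j-y_l|^2+|w_j-w_l|^2\le8\rho_0^2\quad(j,l\in J'). \tag{8}$$
If $r\ge1$, then (7), (8), and the assumption on $|J|$ give
$$e^u\ge\frac{t^{-1/4}}4\Big(\frac{t^{3/8}}{3C}\Big)^r\ge t^{r/10}.$$
So in all cases
$$r\ln t\le10u. \tag{9}$$

*Step 3: The same centroids are close in the remaining coordinates.* Let $j\in J'$ with $z_j\ne0$. Let $\xi$ be the projection of $X$ on the unit vector $(0,0,z_j/|z_j|)$. Its variance is at most $T$. Let $D\subseteq\mathbb R^m$ be the ball of radius $\sqrt{1280\,m\beta t}$ around $y_j$.

Given $V_j$, the event $\xi\ge|z_j|$ has probability at least $1/e$ by Fact II. The event $Y\notin D$ has conditional probability at most $1/10$, because $\lambda_j\le128\beta t$ by (4). Hence
$$P(Y\in D,\ \xi\ge|z_j|)\ge p_j/4 .$$
By Fact III, the density $g$ of $Y$ satisfies $\mathrm{vol}(D)\|g\|_\infty\le(Ct^{1/8})^m/Q$. Lemma 5, followed by (8) and (6), gives
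$$P(\xi\ge|z_j|/2)^2\ge\frac{c\,p_jQ}{(Ct^{1/8})^m}\ge\frac{c\,t^{-5/4}e^{-u}}{(3Ct^{1/8})^m}.$$
By (9), the last expression is at least $\exp(-C(1+u)\ln t)$. Lemma 3 also gives $P(\xi\ge|z_j|/2)\ge p_j/4\ge e^{-C\ln k}$. We may therefore apply Fact IV with $q=\min\{C(1+u)\ln t,\ C\ln k\}$, and we obtain
$$|z_j|^2\le C\beta T(1+u)\ln t. \tag{10}$$

*Step 4: Comparison with Lemma 4.* By (8), (9), and (10), all centroids indexed by $J'$ are within distance $\rho$ of each other, where $\rho^2=C\beta T(1+u)\ln t$. Their masses differ by a factor of at most 2 and are at most $p/(\beta t)$. Lemma 4, applied at any $j\in J'$, yields
$$u\le\ln4+4\kappa+C(1+u)\,t^{-1/4}\ln t .$$
For $t\ge t_0$ the last term is at most $(1+u)/2$. Thus $u\le u_0:=1+2\ln4+8\kappa$. We also require $\ln t_0>10u_0$, so that (9) forces $r=0$. Then $m=0$ and $Q=1$, and (8) gives $|J|\le2e^{u_0}=:C_0$. □

### 5.2 The Bound for Distributions

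**Theorem 1.** *Let $\nu$ be a log-concave distribution on $\mathbb R^n$, let $\mu$ be $\alpha$-close to $\nu$, and let $\beta=\beta_k(\nu)$. Let $V_1,\dots,V_k$ be the clusters of a solution that is stable for $\mu$, or only $\varepsilon$-stable with $\varepsilon$ as in (3). Then, for a constant $C$ depending only on $\alpha$:*

1. *every cluster satisfies $\mu(V_j)\le C\beta/k$, and*
2. *for every $\delta>0$, at most $C\ln k+C\beta^{5/4}\delta^{1/4}k$ clusters satisfy $\mu(V_j)\le\delta/k$.*

**Proof.** For $t\ge t_0$, apply Lemma 6 with $t,2t,4t,\dots$. By Lemma 3, at most $C\ln k$ of the resulting sets are nonempty. Summing their sizes and adding the index $i_0$ gives
$$\#\{j:p_j\le p/(\beta t)\}\le C\ln k+C\beta t^{-1/4}/p. \tag{11}$$
At most $\beta t/p$ clusters have $p_j>p/(\beta t)$. Taking $t=t_0$, we obtain $k\le C\ln k+C\beta/p$. This gives $p\le C\beta/k$ when $k$ exceeds a constant. For smaller $k$ the same bound is trivial, since $\beta\ge1$. Part 1 follows from $\mu\le\alpha\nu$.

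If $\mu(V_j)\le\delta/k$, then $p_j\le\alpha\delta p$. Put $t=1/(\alpha\beta\delta)$. If $t\ge t_0$, part 2 follows from (11) and $1/p\le k$. If $t<t_0$, the bound in part 2 exceeds $k$ for a suitable $C$. □

Together with (1) and (2), this proves all upper bounds in Table 1. For Gaussians and large $k$, the two parts also show that 99 percent of the clusters have mass between $c/k$ and $C/k$.

### 5.3 The Bound for Finite Data Sets

**Theorem 2.** *Let a data set consist of $N\ge3$ independent points from a log-concave distribution $\nu$ on $\mathbb R^n$, where $N\ge Ck^7n^3\ln^5N$. With probability at least $1-2/N$, every solution that is stable for the empirical distribution has at most $C\beta_k(\nu)N/k$ data points in each cluster.*

**Proof.** Let $X\sim\nu$ have mean zero. Let $B$ be the ball of radius $\rho=C\sqrt{n\Lambda}\ln N$ around the origin. Fact II, with the Markov and Cauchy–Schwarz inequalities, gives
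$$P(X\notin B)\le N^{-2},\qquad\tau:=E\big[|X|^2\,1_{X\notin B}\big]\le Cn\Lambda/N .$$
With probability at least $1-2/N$, two events hold. First, all data points are distinct and lie in $B$. Second, the empirical and true masses of every intersection of at most $k$ half-spaces differ by at most $\eta=C\sqrt{nk\ln N/N}$. The latter follows from the Vapnik–Chervonenkis inequality [3, Chapters 12 and 13], since such intersections cut out at most $(N+1)^{(n+1)k}$ subsets of $N$ points.

All centers of a solution that is stable for the data lie in $B$. Indeed, if a center outside $B$ serves a data point, projecting it onto $B$ lowers the cost. If it serves none, moving it to a data point that is not a center lowers the cost.

For centers in $B$, write $\min_j|x-a_j|^2=|x|^2+\psi(x)$. The superlevel sets of $\psi$ are intersections of at most $k$ half-spaces, and $|\psi(x)|\le3\max(\rho,|x|)^2$. Truncate $\psi$ to $[-3\rho^2,3\rho^2]$ and integrate over levels. This shows that its empirical and true means differ by at most $6\rho^2\eta+3\tau$. Hence replacing a center of a stable solution by a point of $B$ lowers the cost under $\nu$ by at most $12\rho^2\eta+6\tau$. A replacement outside $B$ is better than its projection onto $B$ by at most $4\tau$.

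The solution is therefore $\varepsilon$-stable for $\nu$ with
$$\varepsilon=12\rho^2\eta+10\tau\le C\Lambda\sqrt{n^3k\ln^5N/N}.$$
The hypothesis on $N$ gives (3) with $\alpha=1$, as well as $\eta\le1/k$. Now apply Theorem 1 and the second event. □

## 6 Sharpness of the Bound

We now show that the factor $\ln k$ is needed, even for optimal solutions and independent coordinates of almost equal variance. In the example, assigning a center to an unused coordinate gains about $(\ln k)/k$. Subdividing a cluster gains only about its mass. Clusters of mass about $(\ln k)/k$ are therefore not worth subdividing. The proof below compares the costs of whole partitions.

### 6.1 The Distribution

Fix $A\ge1$. In this section constants may depend on $A$, and $k$ is large in terms of $A$. Put
$$\ell=\ln k,\qquad k_1=\lceil k/\ell\rceil,\qquad s=\ell/\ln(k_1/A).$$
Then $1\le s\le2$, and $s\to1$ as $k\to\infty$. Let $X_i=s_i(E_i-1)$, where the $E_i$ are independent standard exponential variables. There are $k_1$ *wide* coordinates with $s_i=s$, and $k$ *narrow* coordinates with $s_i=1$. The vector $X$ is log-concave with mean zero. Put $\omega_i=e^{-\ell/s_i}$, which equals $A/k_1$ for wide coordinates and $1/k$ for narrow ones. Then
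$$P(X_i>\ell+y)=\omega_ie^{-1-y/s_i}\qquad(y\ge-\ell). \tag{12}$$

For a partition with masses $p_j$ and centroids $b_j$, let $\Gamma=\sum_jp_j|b_j|^2$. Serving each part by its centroid costs $E|X|^2-\Gamma$. Hence an optimal solution maximizes $\Gamma$ over all partitions into at most $k$ parts.

For $0\le m\le k$, let $W_m$ be the maximum of 0, all wide coordinates, and the first $m$ narrow coordinates.

**Lemma 7.** *Uniformly in $m$, we have $E(W_m-\ell)^2\le C$ and, for $m<k$,*
$$c\ell/k\le EW_{m+1}^2-EW_m^2\le C\ell/k. \tag{13}$$
*Moreover, some partition into $k$ parts has $\Gamma\ge EW_k^2-C$.*

**Proof.** By (12) and independence, $P(W_m\le\ell)\ge c$, and
$$P(W_m>\ell+y)\le Ce^{-y/2}\quad(y\ge0),\qquad P(W_m\le\ell-y)\le\exp(-e^{y/2-1})\quad(0\le y\le\ell).$$
These bounds give $E(W_m-\ell)^2\le C$ and $Ee^{2(\ell-W_m)}\le C$. Next,
$$EW_{m+1}^2-EW_m^2=E\int_{W_m}^\infty2xe^{-1-x}dx=\frac2{ek}\,E\big[(W_m+1)e^{\ell-W_m}\big].$$
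The expression in brackets is at least $\ell$ when $W_m\le\ell$. Its mean is at most $C\ell$ by the Cauchy–Schwarz inequality. This proves (13).

Now take the wide coordinates and the first $k-k_1$ narrow ones, and partition the space according to which of them is largest. Let $W'$ be the largest value. Jensen's inequality gives $\Gamma\ge(EW')^2$. The variables $W'$ and $W_{k-k_1}$ differ by at most 2, and only on an event of probability at most $\exp(-\sqrt k/e)$. The variance bound and (13) now give $\Gamma\ge EW_{k-k_1}^2-C\ge EW_k^2-C$. □

### 6.2 The Centroid of One Cluster

**Lemma 8.** *Let $V$ have mass $p>0$ and centroid $b$, and let $b^{(i)}$ be a largest coordinate of $b$. For a number $w\ge\max(0,b^{(i)})$, put*
$$\Delta=w-b^{(i)},\qquad g=\big(\ln(\omega_i/p)\big)_+,\qquad h=1+g+|w-\ell| .$$
*Then $|b|^2\le w^2-c\ell\Delta+Ch^2$.*

**Proof.** Let $0<\gamma\le1$. For $x\le1-\gamma$ we have $-x-\ln(1-x)\le x^2/(2\gamma)$. So, if $s_l\theta_l\le1-\gamma$ for every $l$, then $\ln Ee^{\langle\theta,X\rangle}\le2|\theta|^2/\gamma$. Jensen's inequality on $V$ then gives
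$$\langle\theta,b\rangle\le\ln(1/p)+2|\theta|^2/\gamma. \tag{14}$$
Note that $\ln(1/p)\le g+\ell/s_i\le g+\ell$. Taking $\theta$ of length $1/4$ in the direction of $b$, with $\gamma=1/2$, gives
$$|b|\le4(\ell+g)+1. \tag{15}$$

Let $b'$ be $b$ with its $i$th coordinate set to zero. Put
$$\zeta=X_i/s_i+\langle b',X\rangle/(4|b'|),$$
where the second term is omitted if $b'=0$. The two terms are independent. The first exceeds any real $x$ with probability at most $e^{-1-x}$, and the exponential of the second has mean at most $e^{1/4}$. Hence $P(\zeta\ge x)\le e^{-x}$ for all $x$. With $x_0=\ln(1/p)$, it follows that
$$\frac{b^{(i)}}{s_i}+\frac{|b'|}4=E[\zeta\mid V]\le x_0+\frac{E(\zeta-x_0)_+}p\le g+\frac{\ell}{s_i}+1 .$$
Therefore
$$|b'|\le4(h+\Delta). \tag{16}$$

Let $\delta=1/100$. There are three cases.

*Case 1: $h\ge\delta^2\ell$.* By (15), $|b|\le Ch$. Also, $\ell\Delta\le\ell(w+2)\le Ch^2$. The claim follows.

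*Case 2: $h<\delta^2\ell$ and $\Delta\le\delta\ell$.* Here $w\ge(1-\delta^2)\ell$, so (16) gives
$$|b|^2\le(w-\Delta)^2+32\Delta^2+32h^2\le w^2-\ell\Delta+32h^2 .$$

*Case 3: $h<\delta^2\ell$ and $\Delta>\delta\ell$.* Every coordinate of $b$ is at most $(1-0.99\delta)\ell$. Since $s\to1$, we may use (14) with $\theta=b/((1-\delta/2)\ell)$ and $\gamma=\delta/4$. By (15), $|\theta|\le C$. For large $k$ we obtain
$$|b|^2\le(1-\delta/2)\,\ell\,(\ell+g+C)\le(1-0.48\delta)\ell^2 .$$
Since $w^2\ge(1-0.02\delta)\ell^2$ and $\Delta\le2\ell$, this is at most $w^2-0.2\,\delta\ell\Delta$. □

### 6.3 The Imbalance of Optimal Solutions

**Theorem 3.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. For all sufficiently large $k$, there is a log-concave distribution with independent coordinates, in dimension at most $2k$, on which every optimal solution has a set of at most $C_\eta k/\ln k$ clusters of total mass at least $1-\eta$.*

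**Proof.** Use the distribution above, with $A$ so large that $A^{-1/2}+\exp(-\sqrt A/e^2)\le\eta/2$. Take an optimal solution. Let $i(j)$ be the index of a largest coordinate of $b_j$, and call cluster $j$ *wide* if $i(j)$ is wide. Let $k'$ be the number of wide clusters, and put $x=k'/k_1$.

Let $W$ be the maximum of 0, all wide coordinates, and all coordinates $X_{i(j)}$. It is distributed as $W_m$ for some $m\le k-k'$. By (13),
$$EW^2\le EW_k^2-cx .$$
Apply Lemma 8 to $V_j$ with $w_j=E[W\mid V_j]$, and call the resulting quantities $\Delta_j$, $g_j$, and $h_j$. Jensen's inequality gives $\sum_jp_jw_j^2\le EW^2$ and $\sum_jp_j(w_j-\ell)^2\le C$. Since $g^2\le Ce^{g/2}$ for $g\ge0$, the Cauchy–Schwarz inequality gives
$$\sum_jp_jg_j^2\le C\sum_j\sqrt{p_j\omega_{i(j)}}\le C\Big(\sum_j\omega_{i(j)}\Big)^{1/2}\le C\sqrt{1+x}.$$
Summing the inequalities of Lemma 8 with weights $p_j$ therefore yields
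$$\Gamma\le EW_k^2-cx-c\ell\sum_jp_j\Delta_j+C\sqrt{1+x}.$$
By optimality and Lemma 7, $\Gamma\ge EW_k^2-C$. Hence
$$x\le C,\qquad\sum_jp_j\Delta_j\le C/\ell. \tag{17}$$
The first bound says that there are at most $Ck/\ln k$ wide clusters.

It remains to bound their total mass from below. Let $\Omega$ be the event that all narrow coordinates are at most $\ell+\frac12\ln A$ and some wide coordinate exceeds $\ell+\frac12\ln A+1$. By (12),
$$P(\Omega)\ge1-A^{-1/2}-\exp(-\sqrt A/e^2)\ge1-\eta/2 .$$
The sum in (17) is the mean of the nonnegative variable that equals $W-X_{i(j)}$ on $V_j$. This variable is at least 1 on the part of $\Omega$ outside the wide clusters. That part therefore has mass at most $C/\ell$, which is below $\eta/2$ for large $k$. □

**Corollary 1.** *Take suprema over all dimensions, all log-concave distributions, and all optimal solutions with $k$ clusters. As $k\to\infty$,*
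$$\sup\ k\max_jp_j=\Theta(\ln k),\qquad\sup CV=\Theta(\sqrt{\ln k}),\qquad\sup\big(\ln k-\mathcal H(\pi)\big)=(1+o(1))\ln\ln k .$$
*The same holds with stable solutions in place of optimal ones.*

**Proof.** The upper bounds follow from Theorem 1, (1), and (2). If $k'$ clusters have total mass $y$, then
$$\max_jp_j\ge y/k',\qquad\sum_jp_j^2\ge y^2/k',\qquad\mathcal H(\pi)\le\ln2+y\ln k'+(1-y)\ln k .$$
Apply Theorem 3, with $\eta=1/2$ for the first two claims and with arbitrarily small $\eta$ for the third. □

## 7 Consequences for Normalization

Let $\mathcal M$ be a symmetric, expansible, concave function of probability vectors, as in [13], and put $\mathcal G(m)=\mathcal M(\frac1m,\dots,\frac1m)$. The conditional entropy $\mathcal C^1(\pi,\sigma)$ is the mass-weighted average, over the blocks of $\pi$, of $\mathcal M$ applied to the distribution of $\sigma$ within the block. The associated distance is
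$$d^1(\pi,\sigma)=\mathcal C^1(\pi,\sigma)+\mathcal C^1(\sigma,\pi).$$
The normalization of [13] measures it from the minimum $2\mathcal G(1)$, which is attained at $\pi=\sigma$. Under the assumptions of Theorem 1, K-means cannot approach this minimum when the classes are very unequal, however they are arranged in space.

**Theorem 4.** *Under the assumptions of Theorem 1, let $\pi$ be the K-means partition and let $M=C\beta$ be the bound on $k\max_j\mu(V_j)$. Let $\sigma$ be a partition into $k$ classes with positive $\mu$-masses $w_1,\dots,w_k$.*

1. *For every $\mathcal M$ as above,*
$$d^1(\pi,\sigma)\ge\mathcal G(1)+\sum_iw_i\,\mathcal G\big(\max\{1,\lfloor kw_i/M\rfloor\}\big).$$
*The Gini and Goodman–Kruskal distances are at least $\sum_i(w_i-M/k)_+$.*
2. *For the Shannon distance and the Shannon conditional entropy,*
$$-\ln M\le d^1_{sha}(\pi,\sigma)-\big(\ln k-\mathcal H(\sigma)+2\,\mathcal C^1(\pi,\sigma)\big)\le0 .$$
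3. *As $\sigma$ runs over all partitions with these masses, the minimum of $d^1_{sha}(\pi,\sigma)$ is within $\ln(4M)$ of $\ln k-\mathcal H(\sigma)$. The maximum is within $\ln M$ of $\ln k+\mathcal H(\sigma)$.*

**Proof.** Within class $i$, every cluster has conditional mass at most $M/(kw_i)$. A probability vector with entries at most $1/m$ is majorized by the uniform vector on $m$ points, padded with zeros. Since $\mathcal M$ is symmetric and concave, its value on such a vector is at least $\mathcal G(m)$. This bounds $\mathcal C^1(\sigma,\pi)$, and the case $m=1$ gives $\mathcal C^1(\pi,\sigma)\ge\mathcal G(1)$. The Gini and Goodman–Kruskal entropies are both at least one minus the largest entry, which completes part 1.

Part 2 follows from (1) and the identity $d^1_{sha}=\mathcal H(\pi)-\mathcal H(\sigma)+2\,\mathcal C^1(\pi,\sigma)$.

For part 3, $\mu$ has no atoms, so every joint table with the given marginals is realized by some $\sigma$. The maximum is $\mathcal H(\pi)+\mathcal H(\sigma)$, attained by the product table. Part 2 gives the lower bound on the minimum. For the upper bound, the northwest-corner rule gives a table with fewer than $2k$ nonzero entries. For this table,
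$$d^1_{sha}\le2\ln(2k)-\mathcal H(\pi)-\mathcal H(\sigma)\le\ln k-\mathcal H(\sigma)+\ln(4M).\qquad\square$$

For Gaussian data, $M$ is an absolute constant. For log-concave data, $\ln M\le\ln\ln k+O(1)$. Up to these errors, the Shannon distance of K-means contains the term $\ln k-\mathcal H(\sigma)$, which depends only on the class sizes. The position of the distance in the interval $[\ln k-\mathcal H(\sigma),\ \ln k+\mathcal H(\sigma)]$, on a scale from 0 to 1, is $\mathcal C^1(\pi,\sigma)/\mathcal H(\sigma)$ with an error of at most $\ln M/(2\mathcal H(\sigma))$.

Similarly, if $CV_0$ is the CV of the class sizes, then (1) gives
$$CV_0-\sqrt{2M}\le DCV\le CV_0 .$$
Thus both DCV and the Shannon distance contain a term that measures class imbalance alone. This offers an explanation for their correlation in [13].

## 8 Conclusions

We proved that stable K-means solutions on log-concave distributions have no cluster of mass above $C(\ln k)/k$, in any dimension, and that this order is attained. For Gaussian distributions the logarithm disappears, whatever the covariance. These bounds give a floor for the distances $d^1$ of [13] in terms of the class sizes. They also locate both ends of the range of the Shannon distance for such solutions, up to the errors in Theorem 4.

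The constants depend on the constant in the slicing theorem and have not been computed, so the results do not yield the numerical interval observed in [17]. They concern the squared Euclidean objective and solutions that are stable, or nearly stable, under relocation of one center. They do not cover arbitrary fixed points of Lloyd's iteration, or the bisecting variant with cosine similarity used in the experiments of [13].
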